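# Short Proofs of Rationality Characterizations for Subjective Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Spiegler's (2016) model, a decision maker (DM) fits a directed acyclic graph (DAG) to a long-run distribution over finitely many finite-valued variables. His action has no parents in the true DAG or in his subjective one. The main theorem says that his predictions never depend on long-run action frequencies if and only if the true DAG makes every other variable independent of the action given its subjective parents. I prove this with a single comparison, between a distribution and its mixture with its own conditional on one action. I also give short, self-contained proofs of two companion results. With unrestricted objective distributions, equilibrium choices are always optimal if and only if the payoff-relevant variables (including the action) form an ancestral clique in an equivalent DAG. With an isolated action node, neither of two non-equivalent, incomplete DAGs dominates the other. An appendix corrects the main theorem's extension to a DM who observes a signal.

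## 1 Introduction

A DM who reads data through a wrong causal model may evaluate an action differently depending on how often it was taken in the past. Spiegler (2016) characterized the pairs of true and subjective causal models that rule this out. I take this characterization, his Proposition 6, as the paper's main theorem.[^1] Its proof can be reduced to one observation: adding data on an action pulls each of the DM's estimates toward its value among those who took that action.

*An example: Adding dieters to the database*

In Spiegler's Dieter's Dilemma, dieting $a$, health $h$ and a chemical level $c$ take values in $\{0,1\}$. Health is a fair coin, independent of $a$, and $c=(1-a)(1-h)$. The DM believes that $a\to c\to h$. He therefore expects dieting to bring good health with probability $p(h=1\mid c=0)$.

If half the population diets, this estimate is $2/3$. Among dieters alone it is $1/2$. Now pool the database with an equally large sample of dieters. The estimate becomes $4/7$, strictly between the two. It could have stayed put only if the two numbers had been equal, and that equality is the conditional independence in the theorem.

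Section 3.1 turns this example into a complete proof. The paper has two further parts.

*Behavioral rationality*

Spiegler's Proposition 8 says when equilibrium choices are objectively optimal, for unrestricted distributions and a given set of payoff-relevant variables. Its proof relies on a result imported from another paper. I prove both results. The key is that if the DM always gets a variable's marginal right, he must also get the joint distribution of its parents right. This permits a direct induction.

*Payoff ranking*

Spiegler's Proposition 10 concerns DAGs in which the action is isolated. It says that of two incomplete DAGs, which must be taken to be non-equivalent, neither is always right when they disagree. I prove this with two explicit perturbations of the uniform distribution.

No proof below relies on a result of Spiegler's or on a theorem from the Bayesian-networks literature.

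[^1]: Proposition numbers refer to the version dated December 8, 2015, which designates no single result as its main theorem. For that reason I prove all three of the general results announced in its introduction.

## 2 The Modeling Framework

Let $N=\{1,\dots,n\}$ and $X=X_1\times\dots\times X_n$, where each $X_i$ is finite and has at least two elements. Write $x=(a,y)$, where $a=x_1$ is the DM's action.

### 2.1 Beliefs

For a DAG $R$ on $N$, let $R(i)$ be the set of parents of $i$. Fitting $R$ to a distribution $p$ gives the belief

$$p_R(x)=\prod_{i\in N}p(x_i\mid x_{R(i)}).$$

I call the terms of this product *factors*. When $p(x_{R(i)})=0$, the factor is taken to be uniform.[^2]

We say that $p$ is *consistent* with $R$ if $p_R=p$. Two DAGs $R,Q$ are *equivalent* if $p_R=p_Q$ for all $p$. The notation $x_i\perp_R x_j\mid x_S$ means that this conditional independence holds under every distribution consistent with $R$.

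The DM has a subjective DAG $R$, and objective distributions are consistent with a true DAG $R^*$. As in Spiegler's paper, $R(1)=R^*(1)=\varnothing$. Thus $p_R(a)=p(a)$, and when this is positive,

$$p_R(y\mid a)=\prod_{i>1}p(x_i\mid x_{R(i)}).\tag{1}$$

I use the textbook fact that a Bayesian network determines its own factors.

**Lemma 1** *Let $r(x)=\prod_i k_i(x_i\mid x_{R(i)})$, where the $k_i$ are conditional distributions. List the nodes with parents before children. The marginal of $r$ on an initial segment of the list is the product of that segment's factors. If $S\supseteq R(i)$ consists of nodes listed before $i$ and $r(x_S)>0$, then*

$$r(x_i\mid x_S)=k_i(x_i\mid x_{R(i)}).$$

*In particular, $r$ is consistent with $R$.*

**Proof.** Sum out the variables from last to first. Each step removes one factor. Dividing consecutive marginals shows that $k_i$ is the distribution of $x_i$ given all earlier variables, hence also given $x_S$. ∎

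Mixing each factor with the uniform distribution shows that every distribution consistent with a DAG is a limit of strictly positive ones consistent with it. Conditional independence is a polynomial identity, so it passes to limits. It therefore suffices to verify a relation $\perp_{R^*}$ on strictly positive distributions.

[^2]: Spiegler leaves these factors unspecified. With this convention, $p_R$ is the limit of $(p^\varepsilon)_R$ as $\varepsilon\to0$, where $p^\varepsilon$ mixes $p$ with weight $\varepsilon$ on the uniform distribution. Hence DAGs that agree on strictly positive distributions are equivalent. The proof of Proposition 1 works with any fixed default.

### 2.2 Decisions

Fix a utility function $u$ on $X$ and the true conditional distributions $p(y\mid a)$. Then $p$ is a *personal equilibrium* if there are sequences $p^k\to p$ and $\varepsilon^k\to0$ such that:

1. Each $p^k$ has these conditional distributions and gives every action positive probability.
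2. Every action with $p^k(a)>\varepsilon^k$ maximizes $\sum_y p^k_R(y\mid a)u(a,y)$.

## 3 General Analysis

### 3.1 Consequentialist Rationality

**Definition 1** *$R$ is **consequentialistically rational** with respect to $R^*$ if $p(y\mid a)\equiv q(y\mid a)$ implies $p_R(y\mid a)\equiv q_R(y\mid a)$, for all $p,q$ that are consistent with $R^*$ and give every action positive probability.*

The last requirement ensures that the conditional distributions are defined.

**Proposition 1 (Spiegler's Proposition 6)** *Let $R(1)=R^*(1)=\varnothing$. Then $R$ is consequentialistically rational with respect to $R^*$ if and only if $x_i\perp_{R^*}x_1\mid x_{R(i)}$ for every $i>1$ with $1\notin R(i)$.*

**Proof.** For $i>1$, write $z=x_{R(i)}$. The condition says that, under every $p$ consistent with $R^*$,

$$p(x_i\mid z)=p(x_i\mid a,z)\quad\text{whenever }p(a,z)>0.\tag{2}$$

When $1\in R(i)$, this holds automatically.

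*If.* Two distributions compared in Definition 1 have the same support and the same terms $p(x_i\mid a,z)$. By (2), they have the same factors in (1).

*Only if.* Take a strictly positive $p$ consistent with $R^*$. Fix an action $a$, and let

$$q=\tfrac12\,p+\tfrac12\,p(\,\cdot\mid a).$$

This changes only the action's factor, so $q$ is consistent with $R^*$ and is compared with $p$ in Definition 1. Hence $q_R(\cdot\mid a)=p_R(\cdot\mid a)$. For $1\notin R(i)$, Lemma 1 with node 1 listed first gives

$$q(x_i\mid z)=q_R(x_i\mid a,z)=p_R(x_i\mid a,z)=p(x_i\mid z).$$

But $q(x_i\mid z)$ is an average of $p(x_i\mid z)$ and $p(x_i\mid a,z)$, with positive weights proportional to $p(z)$ and $p(z\mid a)$. Since it equals the first term, it equals the second. This is (2). ∎

The remaining results of this section are proved in Appendix A.

### 3.2 Behavioral Rationality

Now leave the objective distribution unrestricted, and fix $M\subseteq N$ with $1\in M$.

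**Definition 2** *$R$ is **behaviorally rational** if, for every $u$ that depends only on $x_M$ and every personal equilibrium $p$, each action with $p(a)>0$ maximizes $\sum_y p(y\mid a)u(a,y)$.*

A set of nodes is an *ancestral clique* if its members are pairwise linked and no link enters it from outside. Call $S\subseteq N$ *unbiased* if $p_R(x_S)\equiv p(x_S)$ for every strictly positive $p$.

**Lemma 2 (Spiegler's Proposition 7)** *$S$ is unbiased if and only if it is an ancestral clique in some DAG equivalent to $R$. In that case, $p_R(x_S)\equiv p(x_S)$ for every $p$.*

To see the idea, let $R:1\to3\leftarrow2$. We are free to make $x_3$ report on any event involving $(x_1,x_2)$. If $\{3\}$ were unbiased, $\{1,2\}$ would therefore be unbiased too. This is impossible, because the DM treats $x_1$ and $x_2$ as independent. The proof repeats this step, passing from a node to its parents.

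**Proposition 2 (Spiegler's Proposition 8)** *With unrestricted objective distributions, $R$ is behaviorally rational if and only if $M$ is an ancestral clique in some DAG equivalent to $R$.*

### 3.3 Payoff Ranking of DAGs

Suppose that node 1 is isolated in the true and subjective DAGs. We can then drop it and work with arbitrary distributions $p$ over $y$. Let $d(y)=u(a,y)-u(a',y)$ be the payoff difference between two actions. Since $u$ is arbitrary, so is $d$.

**Definition 3** *$R$ is **more rational** than $R'$ if, for all $p$ and $d$, the inequalities $E_{p_R}d>0>E_{p_{R'}}d$ imply $E_p\,d>0$.*

Equivalent DAGs satisfy this definition vacuously, so they must be excluded from the next statement.

**Proposition 3 (Spiegler's Proposition 10)** *Let $R,R'$ be non-equivalent DAGs in which node 1 is isolated. If neither is fully connected on $\{2,\dots,n\}$, then neither is more rational than the other.*

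## 4 Relation to Earlier Proofs

Propositions 1–3 and Lemma 2 are Spiegler's results, and his arguments are the closest earlier proofs I know. Ambuehl, Bhui and Thysen (2026) survey the subsequent literature.

*Consequentialist rationality*

The idea of examining individual factors is Spiegler's. His proof is brief, but its necessity direction is incomplete. It writes the belief as a ratio, splits the factors into cases, and asserts that a suitable modification of $p$ exists. It does not rule out offsetting changes in different factors. It also expands $p(x_i\mid z)$ with weights $p(a)$ where $p(a\mid z)$ is required. In the opening example, this gives $3/4$ instead of $2/3$.

The proof in Section 3.1 is complete in about the same space. It needs no ratio and no search for a modification, because one explicit mixture tests all the factors at once. The same reading of factors from beliefs also handles an informed DM, for whom Spiegler's term-by-term calculation has four cases (see Appendix B).

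*Behavioral rationality*

Spiegler quotes Lemma 2 from Spiegler (2015), an early version of Spiegler (2017). As I recall that proof (see also Spiegler (2020)), it uses the equivalence theorem of Verma and Pearl (1991) to locate two unlinked parents of a common child, and then transmits a bias along a directed path. The induction below needs neither step.

Two of its ingredients are familiar. Making all but a few variables independent is a device used by Spiegler and by Ellis and Thysen (2022). Reordering an ancestral clique is an instance of the link reversals in Chickering (1995).

*Payoff ranking*

Spiegler uses Farkas' Lemma to write $p_R=\alpha p+(1-\alpha)p_{R'}$. His conclusion requires $\alpha<1$, which that lemma does not supply. The gap matters when $R$ adds links to $R'$. My proof constructs $p$ and $d$ directly. The "covered sets" it uses form the characteristic imset of Hemmecke, Lindner and Studený (2010), who showed that this object identifies a DAG's equivalence class. I reprove the direction I need.

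## 5 Concluding Remarks

The proof of Proposition 1 also gives a test for a single strictly positive distribution. For each action, pool the database with an equally large sample of that action, and check whether the DM's belief about its consequences moves. If no belief moves, (2) holds. Then no other change to positive action frequencies can move his beliefs either.

## Appendix A: Proofs

**Lemma 2**

Suppose that $S$ is an ancestral clique in a DAG $Q$ equivalent to $R$. By the chain rule, the $Q$-factors of $S$ multiply to $p(x_S)$. Lemma 1 then gives $p_R(x_S)=p_Q(x_S)=p(x_S)$ for every $p$.

For the converse, number the nodes so that $R$-parents precede children. I prove the following by induction on $k$:

> Every unbiased $S\subseteq\{1,\dots,k\}$ is an ancestral clique in an equivalent DAG $Q$ with $Q(i)=R(i)$ for all $i>k$.

For $k=0$, take $Q=R$. In the inductive step we may assume $k\in S$. Let $C=R(k)\cup\{k\}$.

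(i) *$S\subseteq C$.* Otherwise some $j\in S\setminus\{k\}$ is not linked to $k$. Choose a strictly positive $p$ under which $x_j$ and $x_k$ are dependent, while the other variables are independent of this pair and of each other. Every factor is then an unconditional marginal. So $p_R$ makes $x_j$ and $x_k$ independent, contradicting unbiasedness.

(ii) *$R(k)$ is unbiased.* Take a strictly positive $p$ and any function $f(x_{R(k)})$ with values in $(0,1)$. Form $p'$ by redrawing $x_k$: given the other variables, it equals a fixed value $v$ with probability $f(x_{R(k)})$, and is otherwise uniform on its remaining values. The factors before $k$ are unchanged. Since $k\in S$,

$$E_{p_R}f=p'_R(x_k=v)=p'(x_k=v)=E_pf.$$

As $f$ is arbitrary, $p_R(x_{R(k)})\equiv p(x_{R(k)})$.

(iii) By induction, $R(k)$ is an ancestral clique in an equivalent DAG in which nodes $k,\dots,n$ keep their parents. Then $C$ is also an ancestral clique in that DAG. Redirect the links inside $C$ along a linear order that puts $S$ first. No link enters $C$, so no cycle is created. The factors of $C$ still multiply to $p(x_C)$, and the other factors are unchanged. This is the required $Q$. ∎

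**Proposition 2**

Suppose the condition holds. By Lemma 2, and because $1\in M$, subjective and true expected utilities coincide under every $p^k$ in the definition of personal equilibrium. An action with $p(a)>0$ has $p^k(a)>\varepsilon^k$ for large $k$, so it is objectively optimal.

Suppose the condition fails. Lemma 2 gives a strictly positive $p$ with $p_R(x_M)\not\equiv p(x_M)$. Since $p_R(a)\equiv p(a)$, there are an action $a$ and a value $z$ of $x_{M\setminus\{1\}}$ with $p_R(z\mid a)\ne p(z\mid a)$. Let

$$u(x)=\mathbf 1[x_1=a]\,\big(\mathbf 1[x_{M\setminus\{1\}}=z]-p_R(z\mid a)\big).$$

Every action has subjective value zero, so $p$ is a personal equilibrium (take $p^k=p$). The true value of $a$ is nonzero, and that of every other action is zero. All actions are played, so some played action is suboptimal. ∎

**Proposition 3**

By symmetry, it suffices to show that $R$ is not more rational than $R'$. All nodes below belong to $\{2,\dots,n\}$.

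Say that $R$ *covers* a set $T$ if $T\subseteq R(i)\cup\{i\}$ for some $i\in T$. By acyclicity, this $i$ is unique. Any set function can be written as $g(S)=\sum_{T\subseteq S}\phi(T)$, by defining $\phi$ recursively. Then

$$\sum_i\big[g(R(i)\cup\{i\})-g(R(i))\big]=\sum_{T\text{ covered by }R}\phi(T).\tag{3}$$

For strictly positive $p$ and $g(S)=\log p(y_S)$, the left side is $\log p_R(y)$. DAGs that cover the same sets are therefore equivalent. Hence some set is covered by exactly one of $R$ and $R'$.

Represent distributions by their densities relative to the uniform one. Choose functions $\chi_i(x_i)$ with mean zero and variance one under the uniform distribution. The products $\chi_T=\prod_{i\in T}\chi_i$ are orthonormal. For small $\varepsilon>0$, let

$$p=1+\varepsilon\sum_{T\ne\varnothing}c_T\chi_T.$$

Its marginal on $S$ retains just the terms with $T\subseteq S$. Taking logarithms and applying (3) gives

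$$p_R=1+\varepsilon\sum_{T\text{ covered by }R}c_T\chi_T+O(\varepsilon^2),$$

and likewise for $R'$. There are two cases.

(i) Some $T$ is covered by $R'$ but not by $R$. Take $p=1+\varepsilon\chi_T$ and $d=\varepsilon/2-\chi_T$.

(ii) $R$ covers every set that $R'$ covers, and also some further set $T$. Let $U$ be a pair of nodes not linked in $R$, so that neither DAG covers $U$. Take $p=1+\varepsilon(\chi_T+\chi_U)$ and $d=\chi_T-\chi_U-\varepsilon/2$.

In both cases, up to $O(\varepsilon^2)$,

$$E_{p_R}d=\varepsilon/2,\qquad E_{p_{R'}}d=-\varepsilon/2,\qquad E_p\,d=-\varepsilon/2.$$

For small $\varepsilon$, this violates Definition 3. ∎

## Appendix B: The Case of an Informed DM

Add a signal $t=x_0$, and assume $R(1)=R^*(1)=\{0\}$. Consider pairs $p,q$ that are consistent with $R^*$, give every $(t,a)$ positive probability, and agree on $p(t)$ and $p(y\mid t,a)$. Such distributions differ only in the factor $p(a\mid t)$, the DM's strategy. Consequentialist rationality now requires $p_R(y\mid t,a)\equiv q_R(y\mid t,a)$ for every such pair.

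The conditions in Spiegler's Proposition 13 are not necessary for this property. Let $R^*:3\to2\to0\to1$, and let $R$ omit the link $3\to2$. The joint distribution of $(t,y)$ does not depend on the strategy, so $R$ is consequentialistically rational. Yet his second condition requires $x_2\perp_{R^*}x_0\mid x_1$, which is false.

To state a correct condition, form $R^\sigma$ from $R^*$ by adding a binary variable $\sigma$ and the single link $\sigma\to1$. This is the regime indicator of Dawid and Didelez (2010); Koller and Milch (2003) use a similar device.

**Proposition 4** *Let $R(1)=R^*(1)=\{0\}$. Then $R$ is consequentialistically rational with respect to $R^*$ if and only if $x_i\perp_{R^\sigma}\sigma\mid x_{R(i)}$ for every $i\in\{0,2,\dots,n\}$.*

**Proof.** Letting a coin $\sigma$ choose between $p$ and $q$ gives a distribution consistent with $R^\sigma$. Every strictly positive distribution consistent with $R^\sigma$ arises this way. The independence condition for $i$ then says that $p$ and $q$ have the same $R$-factor at $i$.

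*If.* The belief $p_R(y\mid t,a)$ is the product of these factors, normalized over $y$.

*Only if.* As in Section 2.1, we may take $p,q$ strictly positive. Let $B$ consist of node 0 and its $R$-ancestors. List $B$ first, then node 1, then the rest, with $R$-parents before children. By Lemma 1, the belief given $(t,a)$ determines every factor listed after node 1, so these factors agree.

For the factors in $B$, it suffices to show that $B$ contains no $R^*$-descendant of 1. In that case the distribution of $x_B$ does not depend on the strategy.

Suppose that $j$ is the first such descendant in the list, and fix a directed $R^*$-path from 1 to $j$. Construct a strictly positive distribution $r$ in which each variable after $a$ on this path is a noisy copy of its predecessor, so that $r(x_j)$ varies with the action frequencies. Let the variables off the path, including $t$, be independent of all others. Then $r$ is consistent with $R^*$.

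By the choice of $j$, no $R$-parent of $j$ lies on the path. The $R$-factors at $j$, 0 and 1 are therefore the unconditional marginals $r(x_j)$, $r(t)$ and $r(a)$. Lemma 1 gives $r_R(x_j\mid t,a)=r(x_j)$. This varies with the strategy, contradicting consequentialist rationality. ∎
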